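\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{abridged}{Abridged version of Theorems \ref{thm:main} and \ref{thm:fail}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\cheb}{\mathsf{Cheb}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\arcosh}{arcosh}

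\begin{document}

\title{A sharp restart threshold for cluster robustness of\\ randomized small-block Lanczos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main reason for running the Lanczos method with a small block is to save memory, and this saving requires restarts. The theory of cluster robustness for Randomized Small-Block Lanczos (RSBL), however, concerns the unrestarted method. In this paper, we analyze RSBL with standard thick restarts. We show that these restarts reproduce every Chebyshev filter that is bounded at the discarded Ritz values, and lose per cycle only a factor polynomial in the logarithm of the gain. As a consequence, for every block size $b$, a cluster of $k$ eigenvalues at an end or in the interior of the spectrum is computed from a random start with $k+O(b/g)$ stored vectors, where $g$ is the Chebyshev rate per step. The bound on the number of matrix-vector products is that of the unrestarted method, up to a constant factor. For interior and largest-magnitude eigenvalues, we also prove that a restart length of order $1/g$ is necessary in general. With shorter cycles, the method can converge to wrong eigenvalues with probability arbitrarily close to one. The results for interior eigenvalues appear to be new even for $b=1$.
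\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric and let $\Omega\in\R^{n\times b}$ be a Gaussian random matrix. In $\ell$ steps, the block Lanczos method computes Ritz pairs from
\begin{equation*}
    \cK_{\ell}(A,\Omega):=\range[\Omega,A\Omega,\dotsc,A^{\ell-1}\Omega].
\end{equation*}
We are interested in block sizes $b$ below the number $k$ of wanted eigenvalues. Following Shao \cite{Shao}, we call this Randomized Small-Block Lanczos (RSBL).

Let $Q\in\R^{n\times k}$ contain orthonormal eigenvectors for the wanted eigenvalues $\lambda_{1}\leq\dotsb\leq\lambda_{k}$. Their clustering is measured by the $b$th order gap
\begin{equation}
    \label{eq:gap}
    \gap_{b}:=\min_{1\leq i\leq k-b}\frac{\lambda_{i+b}-\lambda_{i}}{\lambda_{\max}-\lambda_{\min}},
\end{equation}
where $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of $A$, and $\gap_{b}:=1$ if $k\leq b$. After the work in \cite{Meyer,KSnull,Chen}, it was conjectured in \cite{Shao}, and proved by Kressner and Shao \cite{KSsharp}, that the tangent of the angle between $\range(Q)$ and $\cK_{k/b}(A,\Omega)$ is at most of order $\gap_{b}^{-(k/b-1)}$. Each further step reduces it by about $e^{-g}$, where $g$ is the growth rate of a Chebyshev polynomial that is bounded on the unwanted spectrum. Thus, a tight cluster costs about $(k/g)\log(1/\gap_{b})$ matrix-vector products (matvecs). This is the \emph{cluster robustness} of RSBL.

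In these results, every matvec adds a vector to the basis, so the memory grows like the work. The advantage in memory that motivates small blocks in \cite{Shao,KSnull} comes from restarting. The standard scheme is the thick restart, also known as the Krylov--Schur method \cite{Stathopoulos,Wu,Stewart,ZhouSaad,Shimizu}. It retains the $p$ most promising Ritz vectors together with the residual block, performs $m$ more block steps, and repeats. Only $p+(m+1)b$ vectors are stored.

It is not clear that cluster robustness survives this procedure. For $b=1$, a restart multiplies the initial vector by a scalar polynomial in $A$, whose roots are the discarded Ritz values \cite{Sorensen}. For $b>1$, the coefficients of this polynomial are non-commuting matrices. They depend on $\Omega$, so the restarted block is no longer Gaussian. Meanwhile, the last wanted direction of a tight cluster may have a component as small as $\gap_{b}^{k/b-1}$, and it has to survive many restarts before any Ritz value reveals it. Interior clusters, which the bounds in \cite{Shao,KSsharp} include, add a further difficulty: their Ritz values are not monotone and can be spurious.

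In this paper, we show that cluster robustness does survive, and we determine how long the cycles have to be. Our results cover eigenvalues at one end of the spectrum, eigenvalues of largest magnitude, and eigenvalues closest to a target. In the last case, they read as follows.

\begin{abridged}
    Let $\norm{A}\leq 1$ and $0<r\leq 1/2$. Suppose that $A$ has $k$ eigenvalues in $[-r/2,r/2]$, with $\gap_{b}>0$, and no others in $(-r,r)$. Let $p\geq k+b$ be a multiple of $b$, and retain at each restart the $p$ Ritz values closest to zero.
    \begin{itemize}
        \item If $m\geq 65/r$, then with probability at least $1-\delta$ the retained space contains $\range(Q)$ up to an angle with sine $\epsilon$ after
        \begin{equation*}
            p+bm+O\Bigl(\frac{k+b}{r}\log\frac{2(k+b)}{\delta\,\gap_{b}}+\frac{b}{r}\log\frac{nm}{\epsilon}\Bigr)\quad\text{matvecs}.
        \end{equation*}
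        \item If $2\leq m\leq 1/(40r)$, then there is such a matrix for which, with probability at least $1-\delta$, the retained space converges to an invariant subspace orthogonal to $\range(Q)$.
    \end{itemize}
\end{abridged}

The positive result rests on a deterministic structural bound, Theorem~\ref{thm:sb}, which does not depend on the block size or on the selection rule. We do not estimate the matrix polynomial that the method applies. We fix a scalar filter of our own choice and show that the retained space contains the filtered initial space, up to an error that grows only slowly with the number of cycles.

\begin{remark}
    All results assume exact arithmetic, and the constants are not meant for choosing parameters in practice. If the location of the unwanted spectrum is known, a fixed polynomial filter achieves similar bounds. The method studied here uses no such information.
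\end{remark}

\paragraph{Relation to earlier work on restarts.}
Sorensen \cite{Sorensen} proved convergence of the single-vector method at one end of the spectrum; see also \cite{Aishima}. The bounds in \cite{BES} are expressed through a given scalar restart polynomial, and those in \cite{Zhou} concern restarts from a block of Ritz vectors at one end of the spectrum. We know of no earlier global rate for thick restarts with $1<b<k$, and of no global convergence theorem for restarts with ordinary Ritz vectors in the interior. Embree \cite{Embree} showed that exact shifts can fail for nonsymmetric matrices; our counterexamples are symmetric and hold for Gaussian starts. Two ideas come from elsewhere. Our error formula adapts the representation of restarted methods through shifted linear systems, which is used for matrix functions in \cite{EEG,FLS}. Our counterexamples are built on the two-cycles that Forsythe \cite{Forsythe} found for the restarted conjugate gradient method.

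\paragraph*{Notation.}
The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm, and $\cheb_{j}$ for the Chebyshev polynomial of degree $j$. For a subspace $\cU$, let $\cK_{j}(A,\cU):=\cU+A\cU+\dotsb+A^{j-1}\cU$. If $Q$ has orthonormal columns and $\Pi$ is the orthogonal projector onto $\cV$, then $\sin\angle(Q,\cV):=\norm{(I-\Pi)Q}$. Subspaces are complexified when needed. The letter $C$ denotes absolute constants.

\section{Thick restarts}
\label{sec:restart}
We describe the method through subspaces, which includes the case of rank-deficient Lanczos blocks.

\begin{definition}[Thick restart]
    Let $\cV_{0}\subset\cU_{0}$ be subspaces with $A\cV_{0}\subset\cU_{0}$, and let $m\geq 1$. Cycle $t\geq 1$ forms $\cW_{t}:=\cK_{m}(A,\cU_{t-1})$ and splits an orthonormal basis of Ritz vectors of $\cW_{t}$ into two groups. The retained ones span $\cV_{t}$. The discarded ones are the columns of $D_{t}$, with Ritz values $\Theta_{t}:=D_{t}^{\T}AD_{t}$. Finally, $\cR_{t}$ is the orthogonal complement of $\cW_{t}$ in $\cW_{t}+A\cW_{t}$, and $\cU_{t}:=\cV_{t}\oplus\cR_{t}$.

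    \emph{Restarted RSBL} is the case $\cV_{0}=\cK_{d}(A,\Omega)$ and $\cU_{0}=\cK_{d+1}(A,\Omega)$, with $p=bd$ retained vectors. All Ritz vectors are retained if $\dim\cW_{t}\leq p$.
\end{definition}

Residuals of Ritz vectors lie in $\cR_{t}$ and are orthogonal to $\cW_{t}$. Therefore,
\begin{equation}
    \label{eq:ritz}
    A\cV_{t}\subset\cU_{t},\qquad \range(AD_{t}-D_{t}\Theta_{t})\subset\cR_{t},\qquad D_{t}^{\T}Aw=\Theta_{t}D_{t}^{\T}w\quad\forall\,w\in\cW_{t}.
\end{equation}
In particular, $\cW_{t+1}=\cV_{t}+\cK_{m}(A,\cR_{t})$. For restarted RSBL, this gives $\dim\cR_{t}\leq b$ by induction. The initialization takes $p$ matvecs and each cycle takes at most $bm$.

\subsection{Location of discarded Ritz values}
We call a real polynomial $\phi$ \emph{admissible} for a run if $\abs{\phi(\theta)}\leq 1$ at every discarded Ritz value $\theta$. For the usual selection rules, admissible polynomials can be read off from the spectrum of $A$.

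\begin{lemma}
    \label{lem:rules}
    For restarted RSBL with any initial $\Omega$, the following polynomials are admissible.
    \begin{itemize}
        \item[(E)] The $p$ largest Ritz values are retained. If at most $p$ eigenvalues exceed $a$, and $\rho>0$ satisfies $\rho\geq a-\lambda_{\min}$, take $\phi(x)=1+2(x-a)/\rho$.
        \item[(M)] The $p$ Ritz values of largest magnitude are retained. If at most $p$ eigenvalues have magnitude above $r>0$, take $\phi(x)=x/r$.
        \item[(I)] The $p$ Ritz values closest to $\sigma$ are retained. If at most $p-b$ eigenvalues lie in $(\sigma-r,\sigma+r)$, and $\rho\geq\max\{\norm{A-\sigma I},\sqrt{2}\,r\}$, take
        \begin{equation*}
            \phi(x)=1+2\,\frac{r^{2}-(x-\sigma)^{2}}{\rho^{2}-r^{2}}.
        \end{equation*}
    \end{itemize}
    In each case, the eigenvalues with $\abs{\phi(\lambda)}>1$ are exactly those counted in the hypothesis.
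\end{lemma}
\begin{proof}
    All Ritz values lie in $[\lambda_{\min},\lambda_{\max}]$. On this interval, $\abs{\phi}>1$ holds exactly for $x>a$, for $\abs{x}>r$, and for $\abs{x-\sigma}<r$, respectively. It suffices to show that at most $p$ Ritz values lie in this set, since the rule then retains them all. For (E) and (M), this follows from Cauchy interlacing.

    For (I), consider the span of the Ritz vectors with $\abs{\theta-\sigma}<r$. The vectors $y$ in this span with $Ay\perp\cR_{t}$ form a subspace of codimension at most $b$. Nonzero vectors in that subspace satisfy $\norm{(A-\sigma I)y}<r\norm{y}$. By the Courant--Fischer theorem for $(A-\sigma I)^{2}$, its dimension is at most $p-b$.
\end{proof}

\subsection{Explicit formula for the filtering error}
For the rest of this section, let $\phi$ be admissible of degree $s$, where $1\leq s\leq m$, and put
\begin{equation*}
    \mu:=\lfloor m/s\rfloor,\qquad B:=\phi(A),\qquad \Xi_{t}:=\phi(\Theta_{t}).
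\end{equation*}
The eigenvalues of $\Xi_{t}$ lie in $[-1,1]$. Let $V_{0}$ be an orthonormal basis of $\cV_{0}$. For $\zeta\in\mathbb{C}\setminus[-1,1]$, we solve $(\zeta I-B)G=V_{0}$ approximately, using only the \emph{discarded} vectors. Starting from $G_{0}:=0$, define
\begin{equation}
    \label{eq:defG}
    X_{t-1}:=V_{0}-(\zeta I-B)G_{t-1},\qquad
    Y_{t}:=D_{t}(\zeta I-\Xi_{t})^{-1}D_{t}^{\T}X_{t-1},\qquad
    G_{t}:=G_{t-1}+Y_{t}.
\end{equation}
These are rational functions of $\zeta$ with poles in $[-1,1]$. Moreover, $X_{t}$ is bounded at infinity and $G_{t}$ vanishes there.

\begin{lemma}
    \label{lem:formula}
    Let $\Gamma$ be a positively oriented simple contour around $[-1,1]$, and let $t\geq 1$.
    \begin{itemize}
        \item[(a)] For every polynomial $q$ of degree at most $\mu t$,
        \begin{equation*}
            \range\Bigl(q(B)V_{0}-\frac{1}{2\pi\mathrm{i}}\oint_{\Gamma}q(\zeta)G_{t}(\zeta)\,\mathrm{d}\zeta\Bigr)\subset\cV_{t}.
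        \end{equation*}
        \item[(b)] Fix $\zeta$. Let $S$ be a complex polynomial of degree at most $\mu-1$ without roots in $[-1,1]$, and let $F(\xi):=(\zeta-\xi)S(\xi)$. Then
        \begin{equation*}
            Y_{t}=D_{t}F(\Xi_{t})^{-1}D_{t}^{\T}\bigl(S(B)V_{0}-F(B)G_{t-1}\bigr).
        \end{equation*}
    \end{itemize}
\end{lemma}
\begin{proof}
    We first show by induction that $\range(X_{t})\subset\cK_{s}(A,\cU_{t})$. This is clear for $t=0$. If it holds for $t-1$, then $\range(X_{t-1})\subset\cW_{t}$, and \eqref{eq:defG} gives
    \begin{equation*}
        X_{t}=(I-D_{t}D_{t}^{\T})X_{t-1}+(BD_{t}-D_{t}\Xi_{t})(\zeta I-\Xi_{t})^{-1}D_{t}^{\T}X_{t-1}.
    \end{equation*}
    The first term has its range in $\cV_{t}$. The second has its range in $\cK_{s}(A,\cR_{t})$, by \eqref{eq:ritz} and the identity
    $A^{i}D_{t}-D_{t}\Theta_{t}^{i}=\sum_{j<i}A^{j}(AD_{t}-D_{t}\Theta_{t})\Theta_{t}^{i-1-j}$.

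    Now fix $t$, and let $\cZ_{0}:=\cV_{t-1}$ and $\cZ_{i}:=\cK_{si}(A,\cU_{t-1})$ for $i\geq 1$. These spaces are nested, $B\cZ_{i}\subset\cZ_{i+1}$, $\cZ_{\mu}\subset\cW_{t}$, and $\range(X_{t-1})\subset\cZ_{1}$. For $z\in\cZ_{\mu-1}$, the vectors $z,Az,\dotsc,A^{s-1}z$ lie in $\cW_{t}$. Hence \eqref{eq:ritz} yields
    \begin{equation}
        \label{eq:intertwine}
        D_{t}^{\T}Bz=\Xi_{t}D_{t}^{\T}z\quad\forall\,z\in\cZ_{\mu-1}.
    \end{equation}
    It follows that $D_{t}^{\T}S(B)X_{t-1}=S(\Xi_{t})D_{t}^{\T}X_{t-1}$, and inserting this into \eqref{eq:defG} proves (b).

    For (a), expand at infinity:
    \begin{equation*}
        (\zeta I-B)^{-1}X_{t}=(\zeta I-B)^{-1}V_{0}-G_{t}=\sum_{j\geq 0}E_{t,j}\zeta^{-j-1},\qquad
        E_{t,j}=B^{j}V_{0}-\frac{1}{2\pi\mathrm{i}}\oint_{\Gamma}\zeta^{j}G_{t}\,\mathrm{d}\zeta.
    \end{equation*}
    We must show that $\range(E_{t,j})\subset\cV_{t}$ for $j\leq\mu t$. This holds for $t=0$; assume it for $t-1$. Writing $X_{t-1}=\sum_{j\geq 0}X^{(j)}\zeta^{-j}$, we have
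    \begin{equation*}
        E_{t-1,0}=X^{(0)},\qquad E_{t-1,j+1}=BE_{t-1,j}+X^{(j+1)},\qquad \range(X^{(j)})\subset\cZ_{1}.
    \end{equation*}
    Thus $\range(E_{t-1,j})\subset\cZ_{i}$ whenever $j\leq\mu(t-1)+i$. For $j<\mu t$, we may therefore apply \eqref{eq:intertwine}, which gives
    \begin{equation*}
        D_{t}^{\T}E_{t-1,j+1}=\Xi_{t}D_{t}^{\T}E_{t-1,j}+D_{t}^{\T}X^{(j+1)}.
    \end{equation*}
    The expansion coefficients of $(\zeta I-\Xi_{t})^{-1}D_{t}^{\T}X_{t-1}$ satisfy the same recurrence and the same initial condition. So for $j\leq\mu t$, the coefficient of $\zeta^{-j-1}$ in $Y_{t}$ is $D_{t}D_{t}^{\T}E_{t-1,j}$, and $E_{t,j}=(I-D_{t}D_{t}^{\T})E_{t-1,j}$. Since $\range(E_{t-1,j})\subset\cW_{t}$, the range of $E_{t,j}$ lies in $\cV_{t}$.
\end{proof}

\subsection{Growth of the filtering error}
We will use part (b) with a polynomial $F$ that is nearly constant on $[-1,1]$, so that $G_{t}$ grows by a moderate factor per cycle. The obstacle is that $F$ can be large at wanted eigenvalues far from $[-1,1]$. These eigenvalues converge first, however, and their eigenvectors are then almost orthogonal to $D_{t}$. This leads to a self-improving inequality and to the following structural bound.

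\begin{theorem}
    \label{thm:sb}
    Consider $t\geq 1$ cycles of thick restart with an admissible polynomial $\phi$ of degree $s$, where $1\leq s\leq m$. Let $\mu=\lfloor m/s\rfloor$ and $\beta:=\norm{\phi(A)}>1$. Let $Q$ be an orthonormal eigenvector basis for all eigenvalues with $\abs{\phi(\lambda)}>1$. Let $Q_{*}$ consist of columns of $Q$ whose eigenvalues satisfy $\abs{\phi(\lambda)}\geq\cosh h$, where $h>0$. Then
    \begin{equation}
        \label{eq:sb}
        \sin\angle(Q_{*},\cV_{t})\leq\frac{2\mu^{2}}{\cos\angle(Q,\cV_{0})}\Bigl(2018\,\beta^{2}(1+\mu h)^{4}e^{-\mu h}\Bigr)^{t}.
    \end{equation}
\end{theorem}

Without restarts, the filter $\cheb_{\mu t}\circ\phi$ gives the bound $2\tan\angle(Q,\cV_{0})\,e^{-\mu ht}$ after the same number of steps. Hence each cycle gains $e^{\mu h}$ and loses only a polynomial in $\mu h$.

\begin{proof}
    We may assume that $\tau:=1/\cos\angle(Q,\cV_{0})$ is finite. Write $AQ=Q\Lambda$ and $H:=\arcosh\abs{\phi(\Lambda)}$, and let $\Pi_{j}$ be the orthogonal projector onto $\cV_{j}$. We will bound
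    \begin{equation*}
        M:=\max\Bigl\{1,\ \max_{1\leq j\leq t}\norm{(I-\Pi_{j})Qe^{\mu jH}}\Bigr\}
    \end{equation*}
    in terms of $L:=\log M$. As contour, we take the ellipse $\Gamma:=\{\cosh(2/\mu+\mathrm{i}\varphi):0\leq\varphi\leq 2\pi\}$. Its distance from $[-1,1]$ is $\eta:=\cosh(2/\mu)-1\geq 2/\mu^{2}$, and its length is at most $2\pi(1+\eta)$. For $\zeta\in\Gamma$,
    \begin{equation*}
        \abs{\zeta}\leq 1+\eta,\qquad \abs{\cheb_{\mu}(\zeta)}\geq\sinh 2>3,\qquad \abs{\cheb_{\mu j}(\zeta)}\leq e^{2j}.
    \end{equation*}

    \emph{Step 1: distant eigenvalues are harmless.} For $2\leq j\leq t$, let
    \begin{equation*}
        \alpha_{j}:=\min\Bigl\{\beta,\ \cosh\frac{L}{\mu(j-1)}\Bigr\}\geq 1.
    \end{equation*}
    We claim that every complex polynomial $f$ of degree at most $\mu$ satisfies
    \begin{equation}
        \label{eq:harmless}
        \norm{D_{j}^{\T}f(B)}\leq 2\norm{f}_{j},\qquad\text{where}\quad \norm{f}_{j}:=\max_{-\alpha_{j}\leq\xi\leq\alpha_{j}}\abs{f(\xi)}.
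    \end{equation}
    The eigenvalues of $B$ in $[-\alpha_{j},\alpha_{j}]$ contribute at most $\norm{f}_{j}$. Any other eigenvalue has the form $\xi=\pm\cosh u$ with $\mu(j-1)u>L$, and its eigenvectors lie in $\range(Q)$. Bernstein's growth inequality gives $\abs{f(\xi)}\leq\norm{f}_{j}e^{\mu u}\leq\norm{f}_{j}e^{\mu ju}/M$. Since $\range(D_{j})\perp\cV_{j}$, we have $\norm{D_{j}^{\T}Qe^{\mu jH}}\leq M$. So these eigenvalues also contribute at most $\norm{f}_{j}$, which proves \eqref{eq:harmless}.

    \emph{Step 2: growth in one cycle.} Let $N_{j}:=\eta^{-1}+\max_{\Gamma}\norm{G_{j}}$. By \eqref{eq:defG}, $N_{1}\leq 2/\eta$. For $j\geq 2$ and $\zeta\in\Gamma$, write $\alpha=\alpha_{j}$ and apply Lemma~\ref{lem:formula}(b) with
    \begin{equation*}
        S(\xi):=\frac{1-\cheb_{\mu}(\xi/\alpha)/\cheb_{\mu}(\zeta)}{\alpha\zeta-\xi}.
    \end{equation*}
    This is a polynomial of degree $\mu-1$. On $[-\alpha,\alpha]$, the numerator has modulus between $2/3$ and $4/3$, and $\abs{\alpha\zeta-\xi}\geq\eta$. Put $\kappa_{j}:=1+(\alpha-1)(1+\eta^{-1})$, so that $\abs{\alpha\zeta-\zeta}\leq(\kappa_{j}-1)\eta$. By the triangle inequality, $\abs{\zeta-\xi}\leq\kappa_{j}\abs{\alpha\zeta-\xi}$ on $[-\alpha,\alpha]$, and $\abs{\alpha\zeta-\xi}\leq\kappa_{j}\abs{\zeta-\xi}$ on $[-1,1]$. Therefore,
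    \begin{equation*}
        \norm{S}_{j}\leq\frac{4}{3\eta},\qquad \norm{F}_{j}\leq\frac{4\kappa_{j}}{3},\qquad \min_{[-1,1]}\abs{F}\geq\frac{2}{3\kappa_{j}}.
    \end{equation*}
    Together with \eqref{eq:harmless}, this gives $\norm{Y_{j}}\leq 4\kappa_{j}^{2}N_{j-1}$, and hence $N_{j}\leq 5\kappa_{j}^{2}N_{j-1}$.

    From $1+\eta^{-1}\leq 3\mu^{2}/2$ and $\cosh u-1\leq(u^{2}/2)\cosh u$, we obtain $\kappa_{j}\leq\beta(1+L/(j-1))^{2}$. Furthermore,
    \begin{equation*}
        \prod_{i=1}^{t}\Bigl(1+\frac{L}{i}\Bigr)\leq\frac{t^{t}}{t!}\Bigl(1+\frac{L}{t}\Bigr)^{t}\leq e^{t}\Bigl(1+\frac{L}{t}\Bigr)^{t}.
    \end{equation*}
    Consequently,
    \begin{equation}
        \label{eq:N}
        N_{j}\leq\frac{2}{5\eta}\bigl(5e^{4}\beta^{2}(1+L/t)^{4}\bigr)^{t}\qquad\text{for }1\leq j\leq t.
    \end{equation}

    \emph{Step 3: the filter.} Let $q:=\cheb_{\mu j}$ and $Z:=(Q^{\T}V_{0})^{\dagger}$. Then $\norm{Z}=\tau$ and
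    \begin{equation*}
        q(B)V_{0}Z=Q\,q(\phi(\Lambda))+q(B)(I-QQ^{\T})V_{0}Z,
    \end{equation*}
    where the last term has norm at most $\tau$. Lemma~\ref{lem:formula}(a) now yields
    \begin{equation*}
        \norm{(I-\Pi_{j})Q\,q(\phi(\Lambda))}\leq\tau+\tau(1+\eta)e^{2j}(N_{j}-\eta^{-1})\leq\tau(1+\eta)e^{2j}N_{j}.
    \end{equation*}
    Entrywise on the diagonal, $\abs{q(\phi(\Lambda))}\geq e^{\mu jH}/2$. Using \eqref{eq:N} and $5e^{6}<2018$, we arrive at
    \begin{equation}
        \label{eq:self}
        M\leq 2\mu^{2}\tau\bigl(2018\,\beta^{2}(1+L/t)^{4}\bigr)^{t}.
    \end{equation}

    \emph{Step 4: conclusion.} By the definition of $M$, we have $\sin\angle(Q_{*},\cV_{t})\leq Me^{-\mu ht}$. If $L/t\leq\mu h$, then \eqref{eq:sb} follows from \eqref{eq:self}. Suppose that $L/t>\mu h$, and let $\psi(y):=y-\log(2018\beta^{2}(1+y)^{4})$. This function is negative on $[0,3]$ and increasing on $[3,\infty)$, and \eqref{eq:self} states that $t\psi(L/t)\leq\log(2\mu^{2}\tau)$. Hence $t\psi(\mu h)\leq\log(2\mu^{2}\tau)$. The right-hand side of \eqref{eq:sb} is then at least one, and the bound holds trivially.
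\end{proof}

\section{Cluster robustness of restarted RSBL}
We now specialize Theorem~\ref{thm:sb} to a Gaussian initial and then show that its requirement on the restart length cannot be dropped.

\subsection{Main theoretical result}
\begin{theorem}
    \label{thm:main}
    Run restarted RSBL with one of the rules in Lemma~\ref{lem:rules}. Let $\phi$ be the polynomial given there, of degree $s\in\{1,2\}$, and let $m\geq s$. Define $\mu,\beta,Q,Q_{*},h$ as in Theorem~\ref{thm:sb}, and let $g:=h/s$. Let $Q$ have $k$ columns, put $d_{0}:=\lceil k/b\rceil$, and assume that its eigenvalues satisfy $\gap_{b}>0$. Let $0<\delta,\epsilon<1$. With probability at least $1-\delta$, for all $t\geq 1$,
    \begin{equation}
        \label{eq:main}
        \sin\angle(Q_{*},\cV_{t})\leq\mu^{2}\sqrt{n}\,\Bigl(\frac{2bd_{0}}{\delta}\Bigr)^{Cd_{0}}\gap_{b}^{-(d_{0}-1)}\Bigl(2018\,\beta^{2}(1+\mu h)^{4}e^{-\mu h}\Bigr)^{t}.
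    \end{equation}
    In particular, if
    \begin{equation}
        \label{eq:threshold}
        \mu h\geq 50+5\log\beta,
    \end{equation}
    then the method stores at most $p+(m+1)b$ vectors and reaches $\sin\angle(Q_{*},\cV_{t})\leq\epsilon$ within
    \begin{equation}
        \label{eq:matvecs}
        p+bm+\frac{C}{g}\Bigl((k+b)\log\frac{2(k+b)}{\delta\,\gap_{b}}+b\log\frac{nm}{\epsilon}\Bigr)\quad\text{matvecs}.
    \end{equation}
\end{theorem}

The parameters are as follows for the three rules.
\begin{itemize}
    \item[(E)] Take $\rho=\lambda_{\max}-\lambda_{\min}$ and $a\geq\lambda_{\min}$. Then $\beta\leq 3$, and for eigenvalues $\lambda\geq a+\gamma\rho$ we may take $g=\sqrt{\gamma}$.
    \item[(M)] Here $\beta=\norm{A}/r$, and for eigenvalues $\abs{\lambda}\geq(1+\gamma)r$ we may take $g=\arcosh(1+\gamma)$.
    \item[(I)] Here $\beta\leq 3$, and for eigenvalues $\abs{\lambda-\sigma}\leq r_{*}<r$ we may take $g=\sqrt{r^{2}-r_{*}^{2}}/\rho$.
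\end{itemize}
For (E) and (I), condition \eqref{eq:threshold} is thus met with $m=O(1/g)$, no matter how large or tight the cluster is. With the smallest permitted $p$, the memory is $k+O(b/g)$. For $\sigma=0$, $\rho=1$ and $r_{*}=r/2$, we have $\mu h\geq(m-1)\sqrt{3}\,r/2$, so $m\geq 65/r$ suffices, as stated in the introduction. As $\mu h\to\infty$ with $\beta$ fixed, the rate per step in \eqref{eq:main} tends to the unrestarted rate $g$, without any loss in the constant.

The proof needs a bound for the initial angle. The exponent of $\gap_{b}$ in the next proposition is the one established in \cite[Thm.~1]{KSsharp} for $k$ consecutive eigenvalues with $b$ dividing $k$. The prefactor there is exponential in $k$, which would add a term $bk/g$ to \eqref{eq:matvecs}. We therefore give a different proof, based on the resolvent form of a monic matrix polynomial \cite{GLR}.

\begin{proposition}
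    \label{prop:start}
    Let $Q$ contain any $k$ orthonormal eigenvectors whose eigenvalues satisfy $\gap_{b}>0$, and let $d_{0}=\lceil k/b\rceil$. With probability at least $1-\delta$,
    \begin{equation*}
        \frac{1}{\cos\angle(Q,\cK_{d_{0}}(A,\Omega))}\leq\sqrt{n}\,\Bigl(\frac{2bd_{0}}{\delta}\Bigr)^{Cd_{0}}\gap_{b}^{-(d_{0}-1)}.
    \end{equation*}
\end{proposition}
\begin{proof}
    Shift and scale $A$ so that $\lambda_{\min}=0$ and $\lambda_{\max}=1$. Let $\omega_{j}^{\T}$ be the rows of $Q^{\T}\Omega$. Extend the list of pairs $(\lambda_{j},\omega_{j})$ to length $k'=bd_{0}$ with $\lambda_{j}=2$ and new independent Gaussian vectors $\omega_{j}$. The inequalities $\lambda_{i+b}-\lambda_{i}\geq\gap_{b}$ remain valid.

    Consider the linear map $f\mapsto(\omega_{j}^{\T}f(\lambda_{j}))_{j\leq k'}$ on $\R^{b}$-valued polynomials of degree less than $d_{0}$. If the $\omega_{j}$ run cyclically through the coordinate vectors, it splits into $b$ scalar interpolation problems with distinct nodes. Its determinant is thus a nonzero polynomial in the $\omega_{j}$, and it is invertible almost surely. Let $f_{j}$ be defined by $\omega_{i}^{\T}f_{j}(\lambda_{i})=\delta_{ij}$, let $v_{j}$ be its coefficient of $z^{d_{0}-1}$, and let
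    \begin{equation*}
        \Phi(z):=z^{d_{0}}I-\sum_{j}\lambda_{j}^{d_{0}}f_{j}(z)\omega_{j}^{\T},\qquad\text{so that}\quad \omega_{i}^{\T}\Phi(\lambda_{i})=0.
    \end{equation*}
    Uniqueness of interpolation gives $\sum_{j}f_{j}(z)\omega_{j}^{\T}=I$ and $(z-\lambda_{j})f_{j}(z)=\Phi(z)v_{j}$. It follows that
    \begin{equation}
        \label{eq:fuchs}
        \Phi(z)^{-1}=\sum_{j}\frac{v_{j}\omega_{j}^{\T}}{z-\lambda_{j}},\qquad
        \Phi'(z)\Phi(z)^{-1}=\sum_{j}\frac{f_{j}(\lambda_{j})\omega_{j}^{\T}}{z-\lambda_{j}},\qquad
        \sum_{j}f_{j}(\lambda_{j})\omega_{j}^{\T}=d_{0}I.
    \end{equation}
    For the second identity, note that $\Phi'(\lambda_{j})v_{j}=f_{j}(\lambda_{j})$, so both sides have the same principal parts, and both vanish at infinity. The third compares their coefficients of $1/z$.

    Let $\varepsilon:=\gap_{b}/(2b)$, and group the nodes according to the connected components of the union of the open discs of radius $\varepsilon$ around them. Each group has at most $b$ members. Up to a scalar factor, $f_{j}$ is determined by the vectors $\omega_{i}$ with $i\neq j$. Since $\omega_{j}^{\T}f_{j}(\lambda_{j})=1$, the quantity $1/\norm{f_{j}(\lambda_{j})}$ is distributed as the modulus of a standard normal variable. By union bounds and Markov's inequality, the following hold together with probability at least $1-\delta$:
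    \begin{itemize}
        \item $\norm{f_{j}(\lambda_{j})}\leq 4k'/\delta$ for all $j$;
        \item each $\omega_{j}$ has distance at least $\delta/(4k')$ from the span of the other $\omega_{i}$ in its group;
        \item $\sum_{j}\norm{\omega_{j}}^{2}\leq 4bk'/\delta$ and $\norm{\Omega}_{\fro}^{2}\leq 4bn/\delta$.
    \end{itemize}
    On this event, $\Sigma:=\sum_{j}\norm{f_{j}(\lambda_{j})}\norm{\omega_{j}}$ satisfies $1\leq\Sigma\leq(2k'/\delta)^{C}$.

    Let $z$ have distance at least $\varepsilon$ from all nodes. On the disc $\abs{w-z}\leq\varepsilon/(2\Sigma)$, we have $\norm{\Phi'(w)\Phi(w)^{-1}}\leq 2\Sigma/\varepsilon$ by \eqref{eq:fuchs}. Gr\"onwall's inequality gives $\norm{\Phi(w)\Phi(z)^{-1}}\leq e$ there. The leading coefficient of this polynomial in $w$ is $\Phi(z)^{-1}$, so Cauchy's estimate yields $\norm{\Phi(z)^{-1}}\leq e(2\Sigma/\varepsilon)^{d_{0}}$. Integrating $\Phi^{-1}$ along the boundary of a component, which has length at most $2\pi b\varepsilon$, bounds the sum of $v_{i}\omega_{i}^{\T}$ over its group. Apply this sum to a unit vector that realizes the distance in the second item above. This gives
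    \begin{equation*}
        \norm{v_{j}}\leq\frac{4k'}{\delta}\,eb\,(2\Sigma)^{d_{0}}\varepsilon^{-(d_{0}-1)}.
    \end{equation*}

    Next, $\Psi(z):=z^{-d_{0}}\Phi(z)$ tends to $I$ at infinity. By \eqref{eq:fuchs}, $\norm{\Psi'(z)\Psi(z)^{-1}}\leq 4\Sigma/\abs{z}^{2}$ for $\abs{z}\geq 4$. Integrating along rays gives $\norm{\Psi(z)}\leq e$ on the circle $\abs{z}=4\Sigma$. Hence $\norm{f_{j}(z)}\leq e(4\Sigma)^{d_{0}}\norm{v_{j}}$ on this circle and, by the maximum principle, on $[0,1]$.

    Finally, for $j\leq k$, write $f_{j}(z)=\sum_{i}z^{i}c_{ij}$ and set $x_{j}:=\sum_{i}A^{i}\Omega c_{ij}\in\cK_{d_{0}}(A,\Omega)$. Then $Q^{\T}[x_{1},\dotsc,x_{k}]=I$ and $\norm{x_{j}}\leq\norm{\Omega}_{\fro}\max_{[0,1]}\norm{f_{j}}$. The reciprocal of the cosine is at most $\sqrt{k}\max_{j}\norm{x_{j}}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Since $k\leq p$, we have $\cK_{d_{0}}(A,\Omega)\subset\cV_{0}$. So \eqref{eq:main} follows from Lemma~\ref{lem:rules}, Theorem~\ref{thm:sb} and Proposition~\ref{prop:start}. The function $y/2-4\log(1+y)$ exceeds $\log 2018$ at $y=50$ and has slope above $2/5$ for $y\geq 50$. Under \eqref{eq:threshold}, the factor per cycle is therefore at most $e^{-\mu h/2}$. Each cycle takes at most $bm$ matvecs, and $m/(\mu h)\leq 2/g$. This gives \eqref{eq:matvecs}.
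\end{proof}

\subsection{Intrinsic limitation of short restarts}
For rules (I) and (M), a restart length of order $1/g$ is needed. Short cycles can do more harm than slowing the method down: all residuals may tend to zero while the wanted eigenvalues are never found.

\begin{theorem}
    \label{thm:fail}
    Let $b,d\geq 1$, $p=bd$, $m\geq 2$ and $0<\delta<1$.
    \begin{itemize}
        \item[(a)] Let $\Lambda$ be any real diagonal matrix with $\norm{\Lambda}<1/(40m)$. There is a diagonal matrix $\Lambda_{\perp}$, with eigenvalues satisfying $1/(40m)\leq\abs{\lambda}\leq 1$, for which the following holds. For $A=\diag\{\Lambda,\Lambda_{\perp}\}$ and rule (I) with $\sigma=0$, with probability at least $1-\delta$, the spaces $\cV_{t}$ converge geometrically to an invariant subspace orthogonal to all eigenvectors belonging to $\Lambda$.
        \item[(b)] There is a symmetric matrix with a dominant eigenvalue in $[1+1/(4m^{2}),5/4]$ and all other eigenvalues in $[-1,1]$ for which the following holds. For rule (M), with probability at least $1-\delta$, the spaces $\cV_{t}$ converge geometrically to an invariant subspace orthogonal to the dominant eigenspace.
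    \end{itemize}
    The same conclusions hold with positive probability when every eigenvalue of $\Lambda_{\perp}$ in (a), or of $A$ in (b), has multiplicity exactly $b$.
\end{theorem}

In (a), we may choose $k\leq p-b$ distinct eigenvalues with $\norm{\Lambda}\leq 1/(80m)$. In the last version of (b), we have $k=b$. All hypotheses of Theorem~\ref{thm:main} except \eqref{eq:threshold} then hold, with $\beta\leq 3$ and with $mg$ bounded below by an absolute constant. Thus \eqref{eq:threshold} is sharp up to a constant factor.

Both examples come from one lemma. It uses a two-cycle of Forsythe's type \cite{Forsythe}, with the weights of a persymmetric Jacobi matrix \cite{BoorGolub}. This two-cycle amplifies decoy eigenvalues $\nu_{i}$ and suppresses the eigenvalues in $\Lambda$.

\begin{lemma}
    \label{lem:cycle}
    Let $P$ be a real polynomial of degree $m$ with $P(x_{j})=(-1)^{j}$ at points $x_{0}>\dotsb>x_{m}$. Let $\nu_{1},\dotsc,\nu_{d}$ be distinct real numbers with $\abs{P(\nu_{i})}>1$. Suppose that rule (I) or (M) strictly prefers every $\nu_{i}$ to every root of $P$. Let $\Lambda$ be diagonal, possibly empty, with $\norm{P(\Lambda)}<1$. Let $A$ be diagonal, consisting of $\Lambda$ and of copies of the $\nu_{i}$ and $x_{j}$. For suitable multiplicities of these copies, with probability at least $1-\delta$, the spaces $\cV_{t}$ converge geometrically to an invariant subspace belonging to the $\nu_{i}$. If all these multiplicities equal $b$, this happens with positive probability.
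\end{lemma}
\begin{proof}
    We first take all multiplicities equal to $b$. Write $A=\diag\{A_{1},A_{2}\}$, where
    \begin{equation*}
        A_{1}=\diag\{\nu_{1}I_{b},\dotsc,\nu_{d}I_{b}\},\qquad A_{2}=\diag\{J,\Lambda\},\qquad J=\diag\{x_{0}I_{b},\dotsc,x_{m}I_{b}\}.
    \end{equation*}
    The spectra of $A_{1}$ and $A_{2}$ are disjoint.

    \emph{A two-cycle.} Let $\chi(x):=\prod_{j}(x-x_{j})$, and choose weights $w_{j}$ proportional to $1/\abs{\chi'(x_{j})}$ with sum one. For $\deg f<m$, the sum $\sum_{j}w_{j}P(x_{j})f(x_{j})$ is proportional to $\sum_{j}f(x_{j})/\chi'(x_{j})=0$. So $P$ is the orthonormal polynomial of degree $m$ for these weights. Let $R_{*}$ have the blocks $\sqrt{w_{j}}\,I_{b}$ in the rows of $J$ and zeros in the rows of $\Lambda$, and let $R_{*}':=P(A_{2})R_{*}$. Both matrices have orthonormal columns. The Ritz values of $A_{2}$ on $\cK_{m}(A_{2},R_{*})$ are the roots of $P$, and the next Lanczos block is $R_{*}'$. The same is true with $R_{*}$ and $R_{*}'$ interchanged, because $P(J)^{2}=I$.

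    \emph{Coordinates.} For a matrix $R$ with $b$ independent columns and $Z\in\R^{b\times p}$, let $X$ solve $A_{2}X-XA_{1}=RZ$, and set
    \begin{equation*}
        \cV=\range\begin{bmatrix}I\\X\end{bmatrix},\qquad \cU=\cV+\range\begin{bmatrix}0\\R\end{bmatrix}.
    \end{equation*}
    Then $A\cV\subset\cU$. Conversely, let $\cV\subset\cU$ be a pair with $A\cV\subset\cU$ and $\dim\cU=p+b$, where $\cV$ is a graph over the first $p$ coordinates. It has the above form, with $\range(R)$ given by the vectors of $\cU$ whose first $p$ coordinates vanish. Near $(R_{*},0)$ we normalize by $R_{*}^{\T}R=I$, and near $(R_{*}',0)$ by $R_{*}'^{\T}R=I$. We write $R_{J}$ and $R_{\Lambda}$ for the two groups of rows of $R$.

    A cycle forms $\cW=\cV+(0\oplus\cK_{m}(A_{2},R))$. At $(R_{*},0)$, the spaces $\cW$ and $\cW+A\cW$ have full dimensions $p+mb$ and $p+(m+1)b$. The rule retains the $\nu_{i}$, which are separated from the other Ritz values. Hence a cycle defines a smooth map $(R,Z)\mapsto(R_{+},Z_{+})$ from a neighborhood of $(R_{*},0)$ to a neighborhood of $(R_{*}',0)$. The same holds in the reverse direction, and the computations below apply to both directions.

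    \emph{Contraction.} If $Z=0$, then $\cV$ is invariant and is retained, so $Z_{+}=0$. If $R_{\Lambda}=0$, then $\cU$ is orthogonal to the eigenvectors of $\Lambda$, so $(R_{+})_{\Lambda}=0$. We compute the two corresponding partial derivatives at $(R_{*},0)$.

    For $Z=0$, we have $R_{+}=\sum_{i=0}^{m}A_{2}^{i}R\,c_{i}(R)$ with smooth matrix coefficients $c_{i}$. At $R=R_{*}$, these are the coefficients of $P$ times $I_{b}$. The derivative of $(R_{+})_{\Lambda}$ with respect to $R_{\Lambda}$ is therefore $R_{\Lambda}\mapsto P(\Lambda)R_{\Lambda}$.

    Now let $R=R_{*}$ and $Z=O(\varepsilon)$, and put $\cK:=\cK_{m}(A_{2},R_{*})$. The new graph matrix $X_{+}$ is $O(\varepsilon)$, and the columns of $X_{+}-X$ lie in $\cK$. In the basis $[I,X_{+}^{\T}]^{\T}$, the compression of $A$ to the retained space is $A_{1}+O(\varepsilon^{2})$. The Ritz condition then shows that $A_{2}X_{+}-X_{+}A_{1}$ is orthogonal to $\cK$ up to $O(\varepsilon^{3})$. Let $z$ be a column of $Z$, belonging to the eigenvalue $\nu$ of $A_{1}$. The corresponding column of $A_{2}X_{+}-X_{+}A_{1}$ lies in $R_{*}z+(A_{2}-\nu I)\cK$. Since $\nu$ is not a Ritz value on $\cK$, this affine space contains exactly one vector orthogonal to $\cK$, namely $P(A_{2})R_{*}z/P(\nu)$. So the derivative of $Z_{+}$ with respect to $Z$ is $Z\mapsto ZP(A_{1})^{-1}$.

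    Both derivatives are strict contractions in the Frobenius norm. Hence there is $\vartheta<1$ such that, near the two base points, each cycle multiplies $\xi:=\norm{Z}_{\fro}+\norm{R_{\Lambda}}_{\fro}$ by at most $\vartheta$.

    \emph{Stability.} Suppose that $\xi=0$. Then $\cK_{m+1}(J,R_{J})$ is the whole space of $J$, and $(R_{+})_{J}$ spans the orthogonal complement of $\cK_{m}(J,R_{J})$. Since $J$ is symmetric, $R_{J}$ is orthogonal to $\cK_{m}(J,(R_{+})_{J})$, so the next cycle returns to $R_{J}$. By smoothness, two cycles change $R_{J}$ by $O(\xi)$ in general. These changes are bounded by a geometric series. There is thus an open neighborhood $\mathcal{N}$ of $(R_{*},0)$ from which the iterates stay near the two base points forever and $Z\to 0$ geometrically. The spaces $\cV_{t}$ then converge geometrically to the span of the first $p$ coordinate vectors.

    \emph{The initial state.} Partition $\Omega$ into blocks $M_{1},\dotsc,M_{d}\in\R^{b\times b}$ for the $\nu_{i}$ and a block $\Omega_{2}$ for $A_{2}$. Assume that the $M_{i}$ are invertible, and let $\pi(x):=\prod_{i}(x-\nu_{i})$. Using the Lagrange basis at the $\nu_{i}$, we see that $(\cK_{d}(A,\Omega),\cK_{d+1}(A,\Omega))$ has the unnormalized coordinates
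    \begin{equation}
        \label{eq:init}
        R=\pi(A_{2})\Omega_{2},\qquad Z=\bigl[M_{1}^{-1}/\pi'(\nu_{1}),\dotsc,M_{d}^{-1}/\pi'(\nu_{d})\bigr].
    \end{equation}
    They depend continuously on $\Omega$, and lie in $\mathcal{N}$ after normalization if $\Omega_{2}=\pi(A_{2})^{-1}R_{*}$ and the $M_{i}$ are large multiples of $I_{b}$. This proves the statement on positive probability.

    Finally, give each $\nu_{i}$ the multiplicity $N^{2}$ and each $x_{j}$ the multiplicity $\lceil Nw_{j}/\pi(x_{j})^{2}\rceil$. Let $\Omega'$ be the rows of $\Omega$ for one of these eigenvalues, say of multiplicity $N'$. Within this eigenspace, the method only sees $\range(\Omega')$. By the polar decomposition, the run is isometric to one with multiplicities $b$, in which $\Omega'$ is replaced by $\pm(\Omega'^{\T}\Omega')^{1/2}$, with signs of our choice. For $x_{j}$ we take the sign of $\pi(x_{j})$. As $N\to\infty$, we have $\Omega'^{\T}\Omega'/N'\to I_{b}$ in probability. In \eqref{eq:init}, it follows that $N^{-1/2}R\to R_{*}$ and $N^{1/2}Z\to 0$ in probability. So the initial state lies in $\mathcal{N}$ with probability tending to one.
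\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
    (a) Let $P=2\cheb_{m}$, with $x_{j}=\cos((j\pi+\pi/3)/m)$ for $j<m$ and $x_{m}=\cos((m\pi-\pi/3)/m)$. Then $P(x_{j})=(-1)^{j}$. Put
    \begin{equation*}
        x(y):=\cos\frac{\lfloor m/2\rfloor\pi-y}{m},\qquad\text{so that}\quad \abs{P(x(y))}=2\abs{\cos y}.
    \end{equation*}
    For $\pi/3-1/10\leq y\leq\pi/2$, the angle in this definition lies in $[\pi/6,\pi/2]$, and so $1/(2m)\leq x'(y)\leq 1/m$. Take the target $\sigma:=x(\pi/3+1/10)$, and take distinct $\nu_{i}=x(y_{i})$ with $\pi/3-1/10<y_{i}<\pi/3$.

    Then $\abs{P(\nu_{i})}>1$ and $0<\sigma-\nu_{i}<0.2/m$. The roots of $P$ below $\sigma$ lie below all $\nu_{i}$. The first root above $\sigma$ is $x(\pi/2)$, at distance at least $(\pi/6-1/10)/(2m)>0.21/m$. So rule (I) strictly prefers the $\nu_{i}$. Every point at distance less than $1/(20m)$ from $\sigma$ has the form $x(y)$ with $\pi/3<y<\pi/2$, and hence satisfies $\abs{P}<1$. In particular, no $\nu_{i}$ or $x_{j}$ is that close to $\sigma$. Apply Lemma~\ref{lem:cycle} with $\sigma I+2\Lambda$ in place of $\Lambda$, and then transform the spectrum by $x\mapsto(x-\sigma)/2$.

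    (b) Let $\Delta:=1-\cos(\pi/(2m))$, which lies in $[1/m^{2},1]$. Take $P(x)=\cheb_{m}(x-\Delta/4)$, the points $x_{j}=\cos(j\pi/m)+\Delta/4$, an empty $\Lambda$, and distinct $\nu_{i}\in(-1,-1+\Delta/4)$. Then $\abs{P(\nu_{i})}>1$ and $\abs{\nu_{i}}>1-\Delta/4$, whereas all roots of $P$ have magnitude at most $1-3\Delta/4$. The dominant eigenvalue is $x_{0}=1+\Delta/4$, and all others lie in $[-1,1]$. Lemma~\ref{lem:cycle} applies.
\end{proof}

\subsection{Applications}
\paragraph{Eigenvalue computation:}
Suppose that $\sin\angle(Q_{*},\cV_{t})\leq\epsilon<1$. Let $V$ be an orthonormal basis of $\cV_{t}$, and write $AQ_{*}=Q_{*}\Lambda_{*}$ and $Y=V^{\T}Q_{*}$. Then
\begin{equation*}
    \norm{(V^{\T}AV)Y-Y\Lambda_{*}}\leq\epsilon\norm{A}\qquad\text{and}\qquad\sigma_{\min}(Y)\geq\sqrt{1-\epsilon^{2}}.
\end{equation*}
Kahan's residual bound \cite[Chap.~11]{Parlett} matches the eigenvalues in $\Lambda_{*}$ one to one with retained Ritz values, with errors at most $\sqrt{2}$ times the ratio of these two bounds. So Theorem~\ref{thm:main} applies to the computed eigenvalues as well. The proof of Lemma~\ref{lem:rules} shows that an interior window contains at most $b$ more Ritz values than eigenvalues.

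The rate in Theorem~\ref{thm:main} improves with the number of retained vectors. For rule (E), we may take for $a$ the $(p+1)$st largest eigenvalue, provided that $\gap_{b}>0$ for the eigenvalues above it. The rate for a wanted eigenvalue is then governed by its distance from $a$. This is the effective gap that motivates thick restarts in \cite{Stathopoulos}, and here it applies from a random start.

\paragraph{Low-rank approximation:}
Let $A=\widehat{A}^{\T}\widehat{A}$, where $\widehat{A}$ has singular values $\sigma_{1}\geq\sigma_{2}\geq\dotsb$ with $\sigma_{p+1}>0$. Use rule (E) with $a=\rho=\sigma_{p+1}^{2}$, and let $Q_{*}$ belong to the eigenvalues $\sigma_{i}^{2}\geq(1+\epsilon)a$, where $0<\epsilon<1$. We may take $g=\sqrt{\epsilon}$, and $\beta\leq 2\sigma_{1}^{2}/a$. Splitting $\widehat{A}$ along $Q_{*}$ and its complement gives
\begin{equation*}
    \norm{\widehat{A}-\widehat{A}VV^{\T}}^{2}\leq\sigma_{1}^{2}\sin^{2}\angle(Q_{*},\cV_{t})+(1+\epsilon)\sigma_{p+1}^{2}.
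\end{equation*}
Once the sine is below $\sqrt{\epsilon}\,\sigma_{p+1}/\sigma_{1}$, the retained space yields a rank-$p$ approximation with error at most $(1+\epsilon)\sigma_{p+1}$. If $\gap_{b}>0$ for the eigenvalues above $a$, then \eqref{eq:matvecs} gives $O(p/\sqrt{\epsilon})$ matvecs up to logarithmic factors, as for the unrestarted method in \cite{Chen}. Only $p+O(b\log(2\sigma_{1}/\sigma_{p+1})/\sqrt{\epsilon})$ vectors are stored.

\section{Conclusion}
We have shown that thick restarts preserve the convergence rate and the cluster robustness of RSBL once the restart length exceeds a constant multiple of $\log(2\beta)/g$, where $\beta\leq 3$ for clusters at one end or in the interior of the spectrum. The memory then depends on the cluster size additively, and not at all on how tight the cluster is. For interior and largest-magnitude eigenvalues, the order $1/g$ cannot be lowered, even for Gaussian starts.

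Two questions remain open. For rule (E), we have no counterexample with short cycles and a Gaussian start, and for $b=1$ there is none by \cite{Sorensen}. It would be interesting to obtain a rate in this regime for $b>1$. The effect of rounding errors on both of our main results also remains to be studied.

\end{document}
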